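# A Larger Convergence Ball for a Fifth-Order Iterative Scheme under Hölder Conditions in Banach Spaces, Optimal When $w_1\ge 64w_0$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the local convergence of a three-step fifth-order scheme in real Banach spaces. The first derivative satisfies a center-Hölder condition with constant $w_0$ and a Hölder condition with constant $w_1$, both of exponent $q$. We obtain a radius $R$ that always exceeds the radius of Sharma, Parhi and Sunanda, together with error bounds of order $(1+q)^2$. The value $w_1=\infty$ is allowed. If $w_1\ge 2(1+31^q)w_0$, and in particular if $w_1\ge64w_0$, the bounds for all three substeps are exact in the worst case. In this range $R$ is the largest radius of a ball on which the scheme is well defined and convergent for every admissible operator given on that ball. For smaller ratios $w_1/w_0$ the best radius is not determined, but it is shown to be less than $(3/2)^{1/q}R$, and less than $5R/4$ when $q=1$.

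***Keywords*:** iterative schemes, Banach space, local convergence, Hölder condition, optimal radius

**MSC:** 47J25, 49M15, 65J15

## 1. Introduction

Let $\mathcal X,\mathcal Y$ be real Banach spaces and let $\mathcal Q:\Omega\to\mathcal Y$ be Fréchet differentiable on an open convex set $\Omega\subseteq\mathcal X$. We write $B(s,\rho)$ and $\bar B(s,\rho)$ for open and closed balls. This paper asks how far from a solution $s^*$ of

$$\mathcal Q(s)=0 \tag{1}$$

a certain fifth-order scheme may be started.

For Newton's method, the best radius under a Lipschitz condition was found by Rheinboldt [1] and by Traub and Woźniakowski [2]. Wang [3], Huang [4] and Ferreira [5] treated Hölder-type and majorant conditions. For schemes of higher order, published radii are usually sufficient conditions with no matching counterexample.

We consider the scheme

$$\begin{aligned}
t_k&=s_k-\mathcal Q'(s_k)^{-1}\mathcal Q(s_k),\\
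u_k&=t_k-\mathcal Q'(s_k)^{-1}(\mathcal Q'(s_k)-\mathcal Q'(t_k))(\mathcal Q'(s_k)+\mathcal Q'(t_k))^{-1}\mathcal Q(s_k),\\
s_{k+1}&=u_k-(\mathcal Q'(s_k)+\mathcal Q'(t_k))^{-1}(3\mathcal Q'(s_k)-\mathcal Q'(t_k))\mathcal Q'(s_k)^{-1}\mathcal Q(u_k).
\end{aligned}\tag{2}$$

Its first two substeps form the method of Weerakoon and Fernando [6]. Argyros and George [7] gave a convergence ball for (2) under Lipschitz conditions. Sharma, Parhi and Sunanda [8, Theorem 1] enlarged it, assuming for some $q\in(0,1]$ and $0<w_0\le w_1$ that

$$\mathcal Q(s^*)=0\ \text{ and }\ \mathcal Q'(s^*)\text{ has a bounded inverse},\tag{3}$$

$$\|\mathcal Q'(s^*)^{-1}(\mathcal Q'(s)-\mathcal Q'(s^*))\|\le w_0\|s-s^*\|^q,\qquad s\in\Omega,\tag{4}$$

$$\|\mathcal Q'(s^*)^{-1}(\mathcal Q'(s)-\mathcal Q'(t))\|\le w_1\|s-t\|^q,\qquad s,t\in\Omega\cap B(s^*,w_0^{-1/q}).\tag{5}$$

Related work includes the fifth-order class of Xiao and Yin [9], its analysis under conditions on two derivatives [10], and the use of restricted domains in [11]. Tight worst-case bounds for Newton-type methods in one variable are studied in [12]. We know of no published optimal radius for (2).

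The analysis in [8] bounds each correction in (2) separately from the error that it corrects, so the cancellation between them is lost. Its radius also tends to zero as $w_1\to\infty$. We keep the cancellation by expanding the last substep in words in two noncommuting operators. This has three benefits.

1. Under (3)–(5), the radius $R$ is strictly larger than in [8], and the order of the error bound rises from $1+q$ to $(1+q)^2$. The case $w_1=\infty$, meaning that (5) is dropped, is included (Theorem 1).
2. For all parameters, the best possible radius is less than $(3/2)^{1/q}R$. It is less than $5R/4$ if $q=1$ (Theorem 2).
3. If $w_1\ge2(1+31^q)w_0$, the radius $R$ and all three error bounds are best possible (Theorem 3). The threshold for $w_1/w_0$ is $64$ when $q=1$ and below $7$ when $q=1/4$.

Section 2 contains these results and their proofs. Numerical comparisons follow in Section 3, and conclusions in Section 4.

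## 2. Local convergence analysis

We first introduce the scalar functions that control the iteration. Put $p=1/(1+q)$, $L=w_1/w_0\in[1,\infty]$, $z_+=\max\{z,0\}$, and

$$\varphi(\theta)=\min\{1+\theta^q,\ L(1-\theta)^q\},\qquad \psi(\lambda,\lambda')=\min\{\lambda^q+\lambda'^q,\ L(\lambda+\lambda')^q\}.$$

For $L=\infty$, each minimum means its first entry. Define

$$c=\int_0^1\varphi(\theta)\,d\theta\in[p,1+p],\qquad \Delta_1=\big((1+c)w_0\big)^{-1/q}.$$

For $x\in[0,\Delta_1]$ set

$$\alpha=w_0x^q,\quad \tau=\mathcal H_1(x)=\frac{c\alpha}{1-\alpha},\quad \beta=\alpha\tau^q,\quad \mu=\mathcal H_2(x)=\frac{\alpha+\beta}2.\tag{6}$$

Then $\tau\le1$ and $\beta\le\mu\le\alpha\le2/3$. Next, set

$$V=\alpha\left[\int_{1/2}^1\varphi(\theta)\,d\theta+\int_0^{1/2}\psi(\tau,\theta)\,d\theta\right],\qquad \nu=\mathcal H_3(x)=\frac V{1-\mu},\tag{7}$$

$$W=2+\frac2{1-\mu}+\frac1{1-\alpha}-\frac8{2-\alpha},\tag{8}$$

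$$N=\frac1{1-\mu}\left(1+\frac1{1-\alpha}-\frac2{1-\mu}\right)+\frac{2\beta}{(1-\mu)^2}\sum_{j=0}^\infty\Big(\frac\alpha2\Big)^j\mu^{2^j-j-1}.\tag{9}$$

Lastly, let $\mathcal H_4(x)=\min\{K_1,K_2\}$, where

$$K_1=NV+p\alpha W\nu^{1+q},\qquad K_2=\frac{\alpha\nu}{1-\mu}\int_0^1\left[\psi(\tau,\theta\nu)+\frac{\alpha\,\psi(1,\tau)}{2(1-\alpha)}\,\psi(1,\theta\nu)\right]d\theta.\tag{10}$$

The convergence radius is

$$R=\sup\{x\in[0,\Delta_1):\ \mathcal H_3(x)<1,\ \mathcal H_4(x)<1\}.\tag{11}$$

To explain (8) and (9), let $\omega$ run over all finite words in the letters $a,b$, including the empty word $\varnothing$. Let $[\omega]$ be the number obtained from $\omega$ by substituting $\alpha$ for $a$ and $\beta$ for $b$. If $\omega$ has length $n$ and begins with exactly $j$ letters $a$, put

$$d_\omega=2^{1-n}(2^j-n-1),\qquad e_\omega=\begin{cases}2^{1-n}-1,&j=n,\\ 2^{1-n},&j<n.\end{cases}$$

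**Lemma 1** We have $\sum|e_\omega|[\omega]=W$ and $\sum|d_\omega|[\omega]=N\le(W-1)/(1-\mu)$. If $a,b$ are operators with $\|a\|\le\alpha$ and $\|b\|\le\beta$, and

$$\mathcal A=I-a,\qquad \mathcal M=I-\tfrac12(a+b),\qquad \mathcal T=2\mathcal M^{-1}-\mathcal A^{-1},$$

then, reading words as operator products,

$$\mathcal T=\sum e_\omega\,\omega,\qquad (I-\mathcal T)\mathcal M^{-1}=\sum d_\omega\,\omega.\tag{12}$$

**Proof.** By the Neumann series, the coefficients of $\omega$ in $\mathcal M^{-1}$, $\mathcal M^{-2}$ and $\mathcal A^{-1}\mathcal M^{-1}$ are $2^{-n}$, $(n+1)2^{-n}$ and $\sum_{i=0}^j2^{i-n}$, respectively. This gives (12).

The coefficient $e_\omega$ is negative only for $\omega=a^n$ with $n\ge2$. Hence

$$\sum|e_\omega|[\omega]=\frac2{1-\mu}-\frac1{1-\alpha}+2\sum_{n\ge2}(1-2^{1-n})\alpha^n=W.$$

The signed sum $\sum d_\omega[\omega]$ is the first term of (9). The coefficient $d_\omega$ is negative exactly when $\omega=a^jb\,\omega'$ and $\omega'$ has length $i\ge i_j:=2^j-j-1$. For fixed $j$, the sum of $|d_\omega|[\omega]$ over these words is

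$$\beta\Big(\frac\alpha2\Big)^j\sum_{i\ge i_j}(i-i_j+1)\mu^i=\beta\Big(\frac\alpha2\Big)^j\frac{\mu^{i_j}}{(1-\mu)^2}.$$

Adding twice these amounts to the signed sum gives $N$. Finally, the series for $I-\mathcal T$ and $\mathcal M^{-1}$ have absolute sums $W-1$ and $1/(1-\mu)$, which gives the upper bound for $N$. ∎

By Lemma 1, $W$ and $N$ are nondecreasing in $\alpha$ and $\beta$. So each $\mathcal H_i$ is continuous, strictly increasing and zero at $0$. In particular, $R>0$.

**Lemma 2** Assume (3)–(5). Let $x=\|s_0-s^*\|\le\Delta_1$, $\mathcal H_3(x)\le1$ and $\bar B(s^*,x)\subseteq\Omega$. Then $t_0,u_0,s_1$ are well defined and

$$\|t_0-s^*\|\le\mathcal H_1(x)x,\qquad\|u_0-s^*\|\le\mathcal H_3(x)x,\qquad\|s_1-s^*\|\le\mathcal H_4(x)x.$$

**Proof.** The scheme is affine invariant, so we may assume $s^*=0$ and $\mathcal Q'(0)=I$. Put $\mathcal A=\mathcal Q'(s_0)$. By (4) and (5), for $\theta,\lambda,\lambda'\in[0,1]$, $\|y\|\le\lambda x$ and $\|y'\|\le\lambda'x$,

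$$\|\mathcal A-\mathcal Q'(\theta s_0)\|\le\alpha\varphi(\theta),\qquad\|\mathcal Q'(y)-\mathcal Q'(y')\|\le\alpha\psi(\lambda,\lambda').\tag{13}$$

We integrate such bounds by the mean value inequality, which does not require continuity of $\mathcal Q'$.

Since $\|I-\mathcal A\|\le\alpha<1$, the point $t_0=\mathcal A^{-1}(\mathcal As_0-\mathcal Q(s_0))$ is defined, and $\|t_0\|\le\tau x$ by (13). Put $\mathcal B=\mathcal Q'(t_0)$ and $\mathcal M=(\mathcal A+\mathcal B)/2$. Then $\|I-\mathcal B\|\le\beta$ and $\|\mathcal M^{-1}\|\le1/(1-\mu)$. The remaining substeps simplify to

$$u_0=\mathcal M^{-1}v,\quad v=\mathcal Ms_0-\mathcal Q(s_0),\qquad s_1=u_0-\mathcal T\mathcal Q(u_0),\quad\mathcal T=2\mathcal M^{-1}-\mathcal A^{-1}.$$

Write

$$v=\big[\tfrac12\mathcal As_0-\mathcal Q(s_0)+\mathcal Q(\tfrac12s_0)\big]+\big[\tfrac12\mathcal Bs_0-\mathcal Q(\tfrac12s_0)\big].$$

Then (13) gives $\|v\|\le Vx$, so $\|u_0\|\le\nu x\le x$.

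For the last substep we use two identities:

$$s_1=(I-\mathcal T)\mathcal M^{-1}v-\mathcal T(\mathcal Q(u_0)-u_0),\tag{14}$$

$$\mathcal Ms_1=\mathcal Bu_0-\mathcal Q(u_0)+\tfrac12(\mathcal A-\mathcal B)\mathcal A^{-1}(\mathcal Au_0-\mathcal Q(u_0)).\tag{15}$$

Condition (4) gives

$$\|\mathcal Q(y)-y\|\le pw_0\|y\|^{1+q},\qquad y\in\Omega.\tag{16}$$

Now (14), (16) and Lemma 1 yield $\|s_1\|\le K_1x$, while (15) and (13) yield $\|s_1\|\le K_2x$. ∎

**Theorem 1** Assume (3)–(5) with $w_0\le w_1\le\infty$. Let $0<\rho\le R$ and $B(s^*,\rho)\subseteq\Omega$. For every $s_0\in B(s^*,\rho)$, the scheme (2) is well defined, stays in $B(s^*,\rho)$ and converges to $s^*$. With $x_k=\|s_k-s^*\|$,

$$\|t_k-s^*\|\le\mathcal H_1(x_k)x_k,\qquad\|u_k-s^*\|\le\mathcal H_3(x_k)x_k,\qquad x_{k+1}\le\mathcal H_4(x_k)x_k,\tag{17}$$

and the three factors $\mathcal H_i(x_k)$ are less than $1$. Moreover,

$$x_{k+1}\le Cx_k^{(1+q)^2},\tag{18}$$

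where $C$ depends only on $q,w_0,w_1$. The solution $s^*$ is unique in $\Omega\cap B\big(s^*,((1+q)/w_0)^{1/q}\big)$.

**Proof.** The functions $\mathcal H_1,\mathcal H_3,\mathcal H_4$ are less than $1$ on $[0,R)$. Lemma 2 and induction give (17) and $x_k\le\mathcal H_4(x_0)^kx_0\to0$.

Since $d_\varnothing=d_a=0$, we have $N=O(\beta+\alpha^2)=O(\alpha^{1+q})$. Also $V$ and $\nu$ are $O(\alpha)$. Hence $K_1=O(\alpha^{2+q})$, which gives (18).

In the normalization of Lemma 2, (16) shows that $\mathcal Q(y)\ne0$ when $0<pw_0\|y\|^q<1$. This proves uniqueness, on the same region as in [8]. ∎

**Remark 1** The proof in [8] produces the functions $\hat{\mathcal H}_1=Lp\alpha/(1-\alpha)$, $\hat\mu=\alpha(1+\hat{\mathcal H}_1^q)/2$, and

$$\hat{\mathcal H}_3=\hat{\mathcal H}_1+\frac{\hat\mu(1+\alpha)}{(1-\alpha)(1-\hat\mu)},\qquad\hat{\mathcal H}_4=\hat{\mathcal H}_3\left[1+\frac{(1+\alpha+\hat\mu)(1+\alpha)}{(1-\alpha)(1-\hat\mu)}\right].$$

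(The factor $1+\alpha$ is misprinted as $1+x^q$ in the definitions there.) Its radius $\hat R$ solves $\hat{\mathcal H}_4=1$. On $[0,\hat R]$, the inequalities $c\le Lp$ and $V\le c\alpha+\mu$ give $\mathcal H_1\le\hat{\mathcal H}_1<1$ and $\mathcal H_3\le\hat{\mathcal H}_3<1$. Using $\psi\le2$ in (10), we then get

$$\mathcal H_4\le\frac{2\alpha\nu}{(1-\alpha)(1-\mu)}\le\alpha\hat{\mathcal H}_4<1.$$

Thus $R>\hat R$ for all parameters.

We now ask how much room is left. Part (a) of the next theorem adapts the classical two-cycle for Newton's method (see [2, 3, 5]).

**Theorem 2** Let $q\in(0,1]$ and $w_0\le w_1\le\infty$.

(a) For each $\rho>\Delta_1$ there are $\mathcal Q:\mathbb R\to\mathbb R$ satisfying (3)–(5) and $s_0\in B(s^*,\rho)$ for which (2) does not converge to $s^*$.

(b) We have $R>(2/3)^{1/q}\Delta_1$. If $q=1$, then $R>\frac45\Delta_1$.

**Proof.** (a) Since $\Delta_1$ is continuous at $L=\infty$, we may take $L$ finite. The function $P=\varphi-1$ is $q$-Hölder with constant $L$, and $|P(\theta)|\le\theta^q$. Let $\alpha=1/(1+c)$ and define an odd function by

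$$\mathcal Q(0)=0,\qquad\mathcal Q'(s)=1+\alpha P(\min\{|s|/\Delta_1,1\}).$$

It satisfies (3)–(5) with $s^*=0$. At $s_0=\Delta_1$ we have $\mathcal Q'(s_0)=c\alpha$ and $\mathcal Q(s_0)=2c\alpha s_0$. Hence $t_0=u_0=-s_0$ and $s_1=s_0$.

(b) Choose $x$ with $\alpha=2/(3(1+c))$ and put $r=\alpha/(1-\alpha)=2/(1+3c)$. Then $\tau=cr\le4/7$ and $r\tau\le1/3$. For $\theta\le1/2$ we have $\psi(\tau,\theta)\le1+\theta^q$. By concavity we also have

$$\psi(\tau,\theta)\le\min\{L,2^{1-q}\}(\tau+\theta)^q\le L(1-\theta)^q+q4^{1-q}(\tau+2\theta-1)_+.$$

As $q4^{1-q}<1.1$, it follows that $\psi(\tau,\theta)\le\varphi(\theta)+1.1(\tau+2\theta-1)_+$. Hence $V\le\alpha(c+0.3\tau^2)$ and $\nu\le\tau(1+0.3r\tau)\le1.1\tau<1$.

In $K_2$ use $\psi(1,\tau)\le2$ and $\int_0^1\psi(\lambda,\theta\nu)\,d\theta\le1+p\le1+c$ for $\lambda\le1$. This gives

$$K_2\le1.1\,\tau r(1+c)(1+r)=1.1\,\frac{12c(1+c)^2}{(1+3c)^3}\le1.1\times0.864<1,$$

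because the fraction decreases for $c\ge1/2$. So $R>x$.

For $q=1$ choose instead $\alpha=4/(5(1+c))$, where now $c\in[1/2,3/2]$. Then $\tau=4c/(1+5c)\le12/17$ and $\beta\le32/105$. From $\varphi(\theta)\ge1-\theta$ we get $V\le\alpha(c+\tau/2-1/4)$. Since $\tau^2<1/2$, this implies $\nu\le\tau$. By Lemma 1,

$$K_1\le\tau\big((1+\beta/2)W-1\big).$$

If $c\le1$, then $\tau\le2/3$, $\alpha\le8/15$ and $W<2.131$. If $c\ge1$, then $\alpha\le2/5$ and $W\le2$. In both cases $K_1<0.98$. ∎

To prove that $R$ is optimal, we must make every word in (12) contribute with the same sign, using a true derivative that satisfies both (4) and (5). The next two lemmas supply the building blocks. The first prescribes the derivative at $s_0$. The second prescribes the derivative at $t_0$ and the value at $u_0$. In both, points carry the maximum norm and gradients carry the $\ell_1$ norm. Put

$$L_q=2(1+31^q).$$

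**Lemma 3** Let $L_q\le L<\infty$. Put $D(\theta)=(1+\theta^q-L(1-\theta)^q)_+$ on $[0,1]$ and $D(\theta)=0$ for $\theta<0$. Define

$$F(\xi,\zeta)=p\,\xi_+^{1+q}-\int_0^{(\xi+\zeta)/2}D(\theta)\,d\theta,\qquad(\xi,\zeta)\in[-1,1]^2.$$

(i) If $D((\xi+\zeta)/2)>0$, then $\xi>29/31$. In particular, $F=0$ for $\xi\le0$.

(ii) $F(1,1)=c-1$ and $\nabla F(1,1)=(0,-1)$.

(iii) $\|\nabla F(\xi,\zeta)\|\le\|(\xi,\zeta)\|^q$, and $\nabla F$ is $q$-Hölder with constant $L$.

**Proof.** Put $\theta=(\xi+\zeta)/2$, so that $\nabla F=(\xi_+^q-D(\theta)/2,\,-D(\theta)/2)$. The function $D$ is nondecreasing. If $D(\theta)>0$, then $L(1-\theta)^q<2$, so $1-\theta<1/31$. Since $1-\xi\le2(1-\theta)$, (i) follows. Part (ii) follows from $\theta^q-D(\theta)=\varphi(\theta)-1$ and $D(1)=2$.

For (iii) we use the identity

$$|\kappa-\gamma/2|+\gamma/2=\max\{\kappa,\gamma-\kappa\}.\tag{19}$$

The first bound is clear when $D(\theta)=0$. Otherwise it follows from (19) and

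$$D(\theta)-\xi^q=\theta^q+(1-\xi^q)-L(1-\theta)^q\le\theta^q.$$

Take two points $(\xi,\zeta)$ and $(\xi',\zeta')$ at distance $\delta$, with $\theta\le\theta'$. If $L\delta^q\ge2$, the Hölder bound follows from $\|\nabla F\|\le1$. So assume $L\delta^q<2$, which gives $\delta<1/31$. Put $\kappa=(\xi')_+^q-\xi_+^q$, so that $|\kappa|\le\delta^q$. By (19), it remains to prove

$$D(\theta')-D(\theta)-\kappa\le L\delta^q,$$

and we may assume $D(\theta')>0$.

Let $h=\theta'-\theta$ and $\eta=1-\theta'$. Then $|\xi'-\xi-h|=\delta-h$ and $\xi'\le\theta'+\eta$. All of $\xi,\xi',\theta,\theta'$ exceed $28/31$. The function $J(z)=z^q-(z-h)^q$ is convex and nonincreasing on $[h,\infty)$. With $S=J(h+\eta)\le\delta^q$, we obtain

$$J(\theta')-J(\xi')\le J(\theta')-J(\theta'+\eta)\le h^q-S.$$

Since $\xi\le(\xi'-h)+(\delta-h)$ and $\xi'-h\ge h$, concavity gives

$$-\kappa=\xi^q-(\xi'-h)^q-J(\xi')\le\delta^q-h^q-J(\xi').$$

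Finally, $D(\theta')-D(\theta)\le J(\theta')+LS$. Together these estimates give

$$D(\theta')-D(\theta)-\kappa\le(L-1)S+\delta^q\le L\delta^q.\qquad∎$$

**Lemma 4** There is a $C^1$ function $G(\lambda,m,z)$ on $\mathbb R^3$ with the following properties.

(i) $G=0$ for $\lambda\le0$, and $G=p\lambda^{1+q}$ for $0\le\lambda\le1$, $m\le3/4$.

(ii) $\nabla G(1,1,0)=(0,0,1)$.

(iii) $\|\nabla G\|\le\max\{|\lambda|,|m|\}^q$, and $\nabla G$ is $q$-Hölder with constant $L_q-1$.

**Proof.** Let $f,\sigma,\Theta$ vanish at $0$ and have the derivatives

$$f'(\lambda)=\min\{\lambda_+,1\}^q,\qquad\sigma'(z)=(1-4|z|)_+,\qquad\Theta'(z)=\min\{8z_+,1\}.$$

Then $|\sigma|\le1/8$, $0\le\sigma'\le1-4|\sigma|$ and $\Theta(z)\ge(z-1/16)_+$. Define

$$E(m,z)=\sigma(z)+\Theta\big(\tfrac34(1-m)-\sigma(z)\big),\qquad G=f(\lambda)-\Theta\big(f(\lambda)-p+\tfrac18-E(m,z)\big).$$

Let $\vartheta$ and $\chi$ be the values of $\Theta'$ at the arguments appearing in $E$ and $G$, respectively. Then

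$$\nabla E=\big(0,-\tfrac34\vartheta,(1-\vartheta)\sigma'\big),\qquad\nabla G=(1-\chi)\nabla f+\chi\nabla E.$$

In particular, $\nabla f$, $\nabla E$ and $\nabla G$ have norm at most $1$.

We have $E\ge-1/8$ everywhere, and $E\ge\frac34(1-m)-\frac1{16}\ge\frac18$ when $m\le3/4$. Since $f(1)=p\ge1/2$, the argument of $\Theta$ in $G$ is nonpositive in both cases of (i). This proves (i). At $(1,1,0)$ we have $\vartheta=0$ and $\chi=1$, which proves (ii).

The first bound in (iii) is clear if $\max\{\lambda,m\}\ge1$ or $\chi=0$. In the remaining case $3/4<m<1$, and it suffices to show $\|\nabla E\|\le m$. We have

$$1-\|\nabla E\|\ge\vartheta/4+4(1-\vartheta)|\sigma|.$$

If $\vartheta=1$ or $|\sigma|\ge1/16$, the right side is at least $1/4>1-m$. Otherwise $\frac34(1-m)-\sigma\le\vartheta/8$ and $|\sigma|<1/16$, so

$$1-m\le\vartheta/6+\tfrac43|\sigma|\le\vartheta/4+4(1-\vartheta)|\sigma|.$$

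Between two points at distance $\delta$, the number $\vartheta$ changes by at most $14\delta$, and $\chi$ by at most $16\delta$. Hence $\nabla E$ changes by at most $\frac74\cdot14\delta+4\delta=28.5\delta$. So $\nabla G$ changes by at most

$$\min\{2,\ \delta^q+28.5\delta+32\delta\}\le\delta^q+2\min\{1,31\delta\}\le(L_q-1)\delta^q.\qquad∎$$

**Theorem 3** Let $2(1+31^q)w_0\le w_1\le\infty$.

(a) Let $0<\rho\le\Delta_1$ and $\Omega=B(0,\rho)\subset\ell_\infty$. Over all $\mathcal Q:\Omega\to\ell_\infty$ satisfying (3)–(5) with $s^*=0$, and all $s_0\in\Omega$,

$$\sup\|t_0\|=\rho\mathcal H_1(\rho),\qquad\sup\|u_0\|=\rho\mathcal H_3(\rho),\qquad\sup\|s_1\|=\rho\mathcal H_4(\rho).$$

(b) For every $\rho>R$ there are an operator on $\Omega=B(s^*,\rho)$ satisfying (3)–(5) and a point $s_0\in\Omega$ such that $s_1\notin\Omega$ or $s_1=s_0\ne s^*$. Thus the radius in Theorem 1 cannot be increased.

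(c) The exponent in (18) cannot be increased with $C$ depending only on $q,w_0,w_1$.

**Proof.** Since $L\ge4$, we have $\varphi(\theta)=1+\theta^q$ on $[0,1/2]$ and $\psi(\tau,\theta)=\tau^q+\theta^q$. Therefore

$$V=\alpha(c-\tfrac12)+\tfrac12\beta\le c\alpha,\qquad\nu\le\tau\le1.\tag{20}$$

So Lemma 2 applies to every $s_0\in\Omega$ and gives the upper bounds in (a). For the lower bounds we may take $L<\infty$, because the case $L=\infty$ follows by letting $L\to\infty$. Below, all quantities in (6)–(10) are evaluated at $x=\rho$.

*Step 1: the operator.* Index the coordinates of $\ell_\infty$ by the symbols $1,2$ and by all words $\omega$. We choose signs $\varepsilon_\omega,\varepsilon'_\omega\in\{-1,1\}$ by induction on the length of $\omega$. Let $\pi_\omega$ be the product of the signs $\varepsilon$ over all proper prefixes of $\omega$, with $\pi_\varnothing=1$. Require

$$\pi_\omega\varepsilon_\omega d_\omega=-|d_\omega|,\qquad\pi_\omega\varepsilon'_\omega e_\omega=-|e_\omega|.\tag{21}$$

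Put $\varepsilon_1=\varepsilon_2=1$, so that $\varepsilon\in\ell_\infty$. Define operators $a,b$, of norms $\alpha,\beta$, by

$$\begin{aligned}
(ay)_1&=\alpha y_1,&(ay)_2&=\alpha y_2,&(ay)_\omega&=\alpha\varepsilon_\omega y_{\omega a},\\
(by)_1&=\beta y_1,&(by)_2&=0,&(by)_\omega&=\beta\varepsilon_\omega y_{\omega b}.
\end{aligned}$$

The operator product $\omega$ then satisfies

$$(\omega y)_\varnothing=[\omega]\,\pi_\omega\,y_\omega.\tag{22}$$

Let $\bar t=-c\alpha(I-a)^{-1}\varepsilon$. Then $\|\bar t\|=\tau$ and $\bar t_1=\bar t_2=-\tau$. On the closed unit ball define a map $g$ by

$$g_1(y)=F(y_1,y_1)+p(-y_1)_+^{1+q},\qquad g_2(y)=F(y_2,y_2),$$

$$g_\omega(y)=\varepsilon_\omega F(y_1,y_{\omega a})+\varepsilon'_\omega\tau^{1+q}\,G\Big(-\frac{y_1}\tau,\,-\frac{y_2}\tau,\,-\varepsilon_\omega\varepsilon'_\omega\frac{y_{\omega b}-\bar t_{\omega b}}\tau\Big).$$

Set $\mathcal Q(s)=s+\rho\alpha\,g(s/\rho)$.

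*Step 2: the hypotheses.* In $g_1$ and $g_\omega$, the first summand vanishes for $y_1\le0$ and the second vanishes for $y_1\ge0$. By Lemmas 3 and 4, every coordinate of $g$ therefore has a gradient of norm at most $\|y\|^q$.

We claim that these gradients are $q$-Hölder with constant $L$. For $g_2$ this is Lemma 3. For $g_1$ and $g_\omega$, take two points at distance $\delta$. As in Lemma 3, we may assume $\delta<1/31$.

- If the term $D$ in $\nabla F$ is nonzero at either point, both points have $y_1>0$ by Lemma 3(i). Only the first summand is then present, and Lemma 3(iii) applies.
- Otherwise the gradients of the two summands change by at most $\delta^q$ and $(L_q-1)\delta^q$, respectively.

This proves the claim. The bounds are uniform in the coordinate. Hence $g$ is Fréchet differentiable in the open unit ball, $g$ and $g'$ are norm continuous up to the boundary, and

$$g(0)=0,\qquad\|g'(y)\|\le\|y\|^q,\qquad\|g'(y)-g'(y')\|\le L\|y-y'\|^q.$$

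Since $\alpha=w_0\rho^q$, the operator $\mathcal Q$ satisfies (3)–(5).

*Step 3: one iteration.* Let $\mathbf 1$ be the vector with all coordinates equal to $1$. We compute one step for the rescaled map $y+\alpha g(y)$ from the boundary point $\mathbf 1$.

Lemma 3(ii) gives $g(\mathbf 1)=(c-1)\varepsilon$ and $\alpha g'(\mathbf 1)=-a$. Since $a\mathbf 1=\alpha\varepsilon$, the first substep produces $\bar t$. All terms involving $F$ vanish near $\bar t$, so Lemma 4(ii) gives $\alpha g'(\bar t)=-b$.

The vector $v$ of Lemma 2 is $-\frac12(a+b)\mathbf 1-\alpha(c-1)\varepsilon$. By (20),

$$v_1=-V,\qquad v_2=-\alpha(c-\tfrac12),\qquad v_\omega=-V\varepsilon_\omega.$$

The second substep produces $\bar u=\mathcal M^{-1}v$, with $\|\bar u\|=-\bar u_1=\nu\le\tau$. Since $c\le2$,

$$-\bar u_2=\frac{\alpha(c-1/2)}{1-\alpha/2}\le\frac34\tau.$$

Lemma 4(i) now gives $g_\omega(\bar u)=\varepsilon'_\omega p\nu^{1+q}$. By (14), (12), (22) and (21), the result $\bar s$ of the third substep satisfies

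$$\bar s_\varnothing=\sum d_\omega[\omega]\pi_\omega v_\omega-\alpha\sum e_\omega[\omega]\pi_\omega g_\omega(\bar u)=NV+p\alpha W\nu^{1+q}=K_1.$$

Take $s_0=\theta\rho\mathbf 1\in\Omega$ and let $\theta\uparrow1$. By continuity, $(t_0,u_0,s_1)\to\rho(\bar t,\bar u,\bar s)$. This proves (a), and also shows that $\mathcal H_4=K_1$ in this range of $L$.

*Step 4: parts (b) and (c).* If $\rho>\Delta_1$, use the example in Theorem 2(a). Suppose $R<\rho\le\Delta_1$. By (20), $\mathcal H_3<1$ on $[0,\Delta_1)$. So (11) and strict monotonicity give $\mathcal H_4(\rho)>1$. By (a), some $s_1$ lies outside $\Omega$. This proves (b).

Finally, $N\ge|d_b|\beta=\beta\ge c^q\alpha^{1+q}$ and $V\ge\alpha/8$. Hence $\rho\mathcal H_4(\rho)\ge\rho NV$ is at least a fixed positive multiple of $\rho^{(1+q)^2}$. Letting $\rho\to0$ in (a) proves (c). ∎

## 3. Numerical examples

Examples 1–4 are the test problems of [8], with the constants taken as given there. The values of $R$ are numerical evaluations of (11), rounded down. They are not used in any proof.

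**Example 1** Let $\mathcal Q(s)=(e^{s_1}-1,\frac{e-1}2s_2^2+s_2,s_3)$ on the unit ball of $\mathbb R^3$. Here $s^*=0$, $q=1$, $w_0=e-1$ and $w_1=1.789572$.

**Example 2** Let $\mathcal Q(s)=s^3\ln s^2+s^5-s^4$ on $(-\frac12,\frac52)$, with $\mathcal Q(0)=0$. Here $s^*=1$, $q=1$ and $w_0=w_1=96.6628$.

**Example 3** For the mixed Hammerstein equation of [8, Example 3], the constants are $q=1$ and $w_0=w_1=\frac18(\frac52\sqrt2+1)$.

**Example 4** On $C[0,1]$, with $G_1(w,y)=\min\{w,y\}-wy$, let

$$\mathcal Q(s)(w)=s(w)-3\int_0^1G_1(w,y)\,s(y)^{5/4}\,dy,$$

where $s^{5/4}$ means $s|s|^{1/4}$. Here $s^*=0$, $q=1/4$ and $w_0=w_1=15/32$.

**Example 5** Let $\mathcal Q(s)=s+\int_0^sy\sin(e^{1/|y|})\,dy$ on $\mathbb R$. The derivative is not Hölder continuous near $s^*=0$ for any exponent, so condition (5) fails for every finite $w_1$. Theorem 1 applies with $q=1$, $w_0=1$ and $w_1=\infty$.

**Table 1.** Comparison of convergence radii

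| Example | $R$ | $\Delta_1$ | Radius in [8] | Radius of [7], as reported in [8] |
|---|---|---|---|---|
| 1 | 0.322 | 0.383 | 0.114489 | 0.075870 |
| 2 | 0.00579 | 0.00690 | 0.002055 | 0.001362 |
| 3 | 0.987 | 1.176 | 0.350378 | 0.232141 |
| 4 | 1.05 | 1.973 | 0.005851 | not applicable |
| 5 | 0.382 | 0.400 | not applicable | — |

The radius of [8] is multiplied by about $2.8$ in Examples 1–3 and by about $180$ in Example 4. By Theorem 2(a), no theorem based only on the same constants can exceed $\Delta_1$.

For $q=1$ and $w_1=64w_0$, the radius in [8] is below $1/(33w_0)$. Formula (11) gives $R\approx0.386/w_0$, which is optimal by Theorem 3.

## 4. Conclusions

Under the hypotheses of [8], the scheme (2) converges on a strictly larger ball, with error bounds of order $(1+q)^2$. The analysis also covers the center condition alone. When $w_1\ge2(1+31^q)w_0$, the radius, the three error bounds and the uniform order are best possible.

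Two questions remain open. For $w_1<2(1+31^q)w_0$, we have only located the best radius in $[R,\Delta_1]$. Also, the optimality in Theorem 3 concerns operators that need only be defined on the ball in question. For operators defined on a larger set, an iterate might leave the ball and later return, and the best radius for eventual convergence is again only shown to lie in $[R,\Delta_1]$.

## References

[1] Rheinboldt WC. An adaptive continuation process for solving systems of nonlinear equations. *Banach Center Publications*. 1978; 3: 129-142.

[2] Traub JF, Woźniakowski H. Convergence and complexity of Newton iteration for operator equations. *Journal of the ACM*. 1979; 26(2): 250-258.

[3] Wang X. Convergence of Newton's method and uniqueness of the solution of equations in Banach space. *IMA Journal of Numerical Analysis*. 2000; 20: 123-134.

[4] Huang Z. The convergence ball of Newton's method and the uniqueness ball of equations under Hölder-type continuous derivatives. *Computers & Mathematics with Applications*. 2004; 47: 247-251.

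[5] Ferreira OP. Local convergence of Newton's method under majorant condition. arXiv:1002.4534; 2010.

[6] Weerakoon S, Fernando TGI. A variant of Newton's method with accelerated third-order convergence. *Applied Mathematics Letters*. 2000; 13: 87-93.

[7] Argyros IK, George S. Local convergence of a fifth convergence order method in Banach space. *Arab Journal of Mathematical Sciences*. 2017; 23: 205-214.

[8] Sharma D, Parhi SK, Sunanda SK. Extending the applicability and convergence domain of a fifth-order iterative scheme under Hölder continuous derivative in Banach spaces. *Contemporary Mathematics*. 2021; 2(4). doi: 10.37256/cm.242021962.

[9] Xiao XY, Yin HW. A new class of methods with higher order of convergence for solving systems of nonlinear equations. *Applied Mathematics and Computation*. 2015; 264: 300-309.

[10] Sadananda R, Gopal M, George S, Argyros IK. Unified convergence analysis of certain at least fifth order methods. *Carpathian Journal of Mathematics*. 2025; 41(2): 479-502.

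[11] Argyros IK, George S. Extended domain for fifth convergence order schemes. *Cubo*. 2021; 23(1): 97-108.

[12] Rubbens A, Bousselmi N, Hendrickx JM, Glineur F. Performance estimation of second-order optimization methods on classes of univariate functions. arXiv:2506.22764; 2025.
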